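# The complexity of higher-order error bounds for the difference of two convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of deciding whether a polynomial inequality, of fixed degree at least four in any number of variables, has a local error bound of a fixed rational order $\lambda$. Without a set constraint, the problem is $\forall\mathbb R$-complete for $\lambda<4$ and $\forall\exists\mathbb R$-complete for $\lambda\ge4$. With convex quadratic constraints satisfying Slater's condition, the same change occurs at $\lambda=2$. For $C^4$ functions on $\mathbb R^n$ and $\lambda<4$, we give a necessary and sufficient condition that uses three derivatives and does not refer to the solution set. Unless $\exists\mathbb R=\forall\mathbb R$, no pointwise condition of polynomial size characterizes an order at or above the threshold.

**MSC:** 49J52; 90C31; 90C60; 68Q17

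**Keywords:** Error bound; Difference function; Third-order condition; Theory of the reals

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a closed convex set, let $f:\mathbb R^n\to\mathbb R$ be continuous, and put
$$S=\{x\in\Omega\mid f(x)\le0\}.$$
Let $\bar x\in\Omega$ satisfy $f(\bar x)=0$, and let $\lambda>0$. The function $f$ has a *$\lambda$-order local error bound* at $\bar x$ if, for some $\tau,\delta>0$,
$$\tau d(x,S)^\lambda\le[f(x)]_+,\qquad\forall x\in\Omega\cap B(\bar x,\delta).\tag{1.1}$$
Increasing $\lambda$ weakens this property.

Many sufficient conditions for (1.1) are known, of first order [1, 2] and of second order [3]. Polynomials always have an error bound of some order [4], which may be exponential in $n$ [5]. Huang and Xia [6] studied (1.1) for difference functions $f=g-h$ with set constraints. Their Theorem 3.1 gives a sufficient condition and their Theorem 3.2 a necessary one, and the two meet when $f$ is convex. Their Theorem 3.4 obtains order $m$ from derivatives up to order $m$. All these conditions involve the solution set, through distances, projections or normals.

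We ask how far such results can be improved. For which orders is there a necessary and sufficient condition that inspects the data one point at a time, without knowledge of $S$? We answer this for polynomials, each of which is a difference of two convex polynomials [7]. For fixed rational $\lambda$ and fixed degree at least four, deciding (1.1) has the following complexity.

| Set constraint | $\forall\mathbb R$-complete | $\forall\exists\mathbb R$-complete |
|---|---|---|
| None | $0<\lambda<4$ | $\lambda\ge4$ |
| Convex quadratic inequalities with a Slater point | $0<\lambda<2$ | $\lambda\ge2$ |

Below each threshold we give an exact pointwise condition. At or above it, a pointwise condition of polynomial size would imply $\exists\mathbb R=\forall\mathbb R$.

The closest earlier results concern local minimality at one given point. This is coNP-hard for quartics [8], whereas third-order conditions and cubic polynomials are tractable [9, 10]. It follows easily from [8] that deciding (1.1) is coNP-hard for $\lambda<4$. Second-level completeness is known for the Hausdorff distance between semialgebraic sets [11, 12], and other topological properties were studied in [13]. To our knowledge, the complexity of (1.1) has not been determined for any order. The main difficulty is to attain the threshold itself, because the hard instances must be free of all degeneracies that would raise the order. Lemma 3.2 achieves this.

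Section 2 collects the tools. Section 3 proves the exact conditions, constructs the hard instances, and derives the table.

## 2 Preliminaries

Norms are Euclidean unless marked otherwise, and $N(\Omega;x)$ is the normal cone. A *quadratic* map has components of degree at most two.

Formulas are built from polynomial equations and inequalities with rational coefficients. Polynomials are written as sums of monomials, with exponents in unary. The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to the truth of real sentences with the indicated quantifier blocks. They contain NP, coNP and $\Pi_2^p$, respectively. Whether $\exists\mathbb R=\forall\mathbb R$ is open.

We use the following result of Schaefer and Štefankovič, after an affine change of the cubes.

**Lemma 2.1** ([12]) *There is a constant $D_0$ such that deciding*
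$$\forall a\in[-1,1]^p\ \ \exists b'\in[-1,1]^q:\quad P_0(a,b')=0\tag{2.1}$$
*for rational polynomials $P_0$ of degree at most $D_0$ is $\forall\exists\mathbb R$-complete. The case $p=0$ is $\exists\mathbb R$-complete.*

Put $\gamma_i=2^{-2^i}$. Since $\gamma_0=1/2$ and $\gamma_{i+1}=\gamma_i^2$, a formula can refer to $\gamma_L$ by means of $L+1$ extra variables. The next lemma is a standard device; see [13, 14].

**Lemma 2.2** *There is a polynomial $\pi$ with the following property. Let $\mathcal T\subset\mathbb R^k$ be defined by a formula of length $\ell$ with at most three quantifier blocks, and let $L\ge\pi(\ell)$.*

(i) *If $\mathcal T$ has empty interior, then $(\gamma_L,\gamma_{2L},\dots,\gamma_{kL})\notin\mathcal T$.*

(ii) *If $k=1$, then $(0,\gamma_L]$ is contained in $\mathcal T$ or disjoint from it.*

*Proof* By quantifier elimination with a bounded number of blocks [15, Theorem 14.16], $\mathcal T$ has a quantifier-free description by integer polynomials whose degrees and coefficient bit lengths are at most $2^{\ell^{O(1)}}$. Put $\Delta=2^L$. Choose $\pi$ so that the degrees are less than $\Delta$ and the coefficients have modulus at most $2^{\Delta-1}$.

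A nonzero univariate integer polynomial with such coefficients has no root in $(0,2^{-\Delta}]$, because its lowest term dominates there. This proves (ii).

The substitution $X_j=X^{\Delta^{j-1}}$ sends distinct monomials to distinct monomials. Hence no nonzero polynomial of the description vanishes at the point in (i). Membership in $\mathcal T$ is therefore constant near that point, which proves (i). $\square$

A *pointwise test* is a polynomial-time algorithm that produces from the data a quantifier-free formula $\Phi(\eta,w)$ such that (1.1) is equivalent to
$$\text{for all sufficiently small }\eta>0,\quad\Phi(\eta,w)\text{ holds for every }w.$$
The vector $w$ may contain points, directions, eigenvectors and multipliers, and $\Phi$ may use all derivatives of the data. By Lemma 2.2(ii), we may replace $\eta$ by a suitable $\gamma_L$. Thus a problem with a pointwise test belongs to $\forall\mathbb R$.

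For $f(x)>0$, put
$$r=f(x)^{1/\lambda},\qquad f_x(v)=\frac{f(x+rv)-f(x)}{f(x)}.$$
The last lemma of this section is the usual iteration argument for error bounds.

**Lemma 2.3** *Let $\Omega=\mathbb R^n$. Then (1.1) fails if and only if there is a sequence $x_k\to\bar x$ with $f(x_k)>0$ such that*
$$\min_{\|v\|\le K}f_{x_k}(v)\to0\qquad\text{for every }K>0.\tag{2.2}$$

*Proof* Under (1.1), the minimum with $K=\tau^{-1/\lambda}$ is at most $-1$ near $\bar x$. So no such sequence exists.

Conversely, suppose that no such sequence exists. Then there is an integer $k\ge2$ such that each $x\in B(\bar x,1/k)$ with $f(x)>0$ has a point $y$ satisfying
$$\|y-x\|\le kf(x)^{1/\lambda},\qquad f(y)\le(1-1/k)f(x).$$
Iterate this step from a point $x$ close to $\bar x$. The step lengths are dominated by a geometric series with sum $Cf(x)^{1/\lambda}$, so the iterates stay in the ball. They reach $S$ or converge to a point of $S$. Hence $d(x,S)\le Cf(x)^{1/\lambda}$. $\square$

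## 3 Main results

We begin with the orders below four. Consider a polynomial
$$T(v)=\sum_i a_iv_i+\frac12\sum_i s_iv_i^2+\frac16\sum_{i,j,l}c_{ijl}v_iv_jv_l,\qquad s_1\ge\dots\ge s_n,$$
where $c_{ijl}$ is symmetric. Put $m_i=1+[s_i]_+$ and
$$\theta(T)=\max\Big\{[-s_n]_+,\ \max_i\frac{|a_i|}{\sqrt{m_i}},\ \max_{i\le j\le l}\frac{|c_{ijl}|}{\sqrt{m_im_j}}\Big\}.$$
The next lemma is a quantitative relative of the third-order optimality conditions in [9, 10].

**Lemma 3.1** *Let $(T_k)$ be a sequence of such polynomials on $\mathbb R^n$. Then $\min_{\|v\|\le K}T_k(v)\to0$ for every $K>0$ if and only if $\theta(T_k)\to0$.*

*Proof* Let $K\ge1$ and $\|v\|\le K$, and write $\theta=\theta(T)$ and $q=\sum_i[s_i]_+v_i^2$. Since $m_iv_i^2\le q+K^2$, we have
$$T(v)\ge\tfrac12q-3n^3K\theta\,(q+K^2).$$
If $6n^3K\theta\le1$, this gives $T(v)\ge-3n^3K^3\theta$. Sufficiency follows.

For necessity, suppose that $T\ge-\eta$ on the ball of radius $2K$, where $0<\eta\le1\le K$. Comparing $v$ with $-v$ shows that $[-s_n]_+\le\eta$. It also shows that the odd part $T^{\rm o}$ of $T$ satisfies
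$$|T^{\rm o}(v)|\le\eta+\sum_i m_iv_i^2,\qquad\|v\|\le2K.\tag{3.1}$$
There is an absolute constant $\kappa$ such that each coefficient of a polynomial of degree at most three in three variables is bounded by $\kappa$ times its maximum modulus on $[-1,1]^3$.

Apply this fact, after rescaling, on the coordinate segment $|v_i|\le\sqrt{\eta/m_i}$. By (3.1), we get $|a_i|/\sqrt{m_i}\le2\kappa\sqrt\eta$.

Next let $i\le j\le l$. Consider the box on which $|v_s|\le K\sqrt{m_l/m_s}$ for $s\in\{i,j,l\}$ and the other coordinates vanish. It lies in the ball of radius $2K$, and $|T^{\rm o}|\le4K^2m_l$ on it. Therefore
$$\frac{|c_{ijl}|}6\cdot\frac{K^3m_l}{\sqrt{m_im_j}}\le4\kappa K^2m_l.$$
Letting $\eta\to0$ along the sequence gives $\limsup_k\theta(T_k)\le24\kappa/K$ for every $K\ge1$. $\square$

Now let $f(x)>0$ and $r=f(x)^{1/\lambda}$. Choose any orthonormal eigenbasis $e_1,\dots,e_n$ of $f''(x)$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. Put $m_i=1+r^{2-\lambda}[\sigma_i]_+$ and
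$$\Theta_\lambda(x)=\max\Big\{r^{2-\lambda}[-\sigma_n]_+,\ \max_i\frac{r^{1-\lambda}|f'(x)e_i|}{\sqrt{m_i}},\ \max_{i\le j\le l}\frac{r^{3-\lambda}|f'''(x)(e_i,e_j,e_l)|}{\sqrt{m_im_j}}\Big\}.$$
A lower limit over a set that does not accumulate at $\bar x$ is taken to be $+\infty$.

**Theorem 3.1** *Let $\Omega=\mathbb R^n$. Suppose that $f$ is of class $C^4$ and $0<\lambda<4$, or that $f$ is a polynomial of degree at most three and $\lambda>0$. Then $f$ has a $\lambda$-order local error bound at $\bar x$ if and only if*
$$\liminf_{x\to\bar x,\ f(x)>0}\Theta_\lambda(x)>0.\tag{3.2}$$

*Proof* Let $T_x$ be the third-order Taylor polynomial of $f_x$ at $0$, written in the chosen basis. Then $\theta(T_x)=\Theta_\lambda(x)$.

On each fixed ball, $|f_x-T_x|=O(r^{4-\lambda})$, which tends to zero as $x\to\bar x$ if $\lambda<4$. If $f$ has degree at most three, then $f_x=T_x$. In either case, Lemma 3.1 shows that (2.2) is equivalent to $\Theta_\lambda(x_k)\to0$. Now apply Lemma 2.3. $\square$

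The following examples compare Theorem 3.1 with [6] and show that its restriction on $\lambda$ is needed.

**Example 3.1** (a) Let $f(x_1,x_2)=x_1^3-x_2^2$ and $\bar x=0$. Then $\Theta_2\ge2$ wherever $f>0$, so $f$ has a second-order error bound.

At $x=(s,0)$ with small $s>0$, we have $\|f'(x)\|=3s^2$ and $d(x,S)\ge(s/2)^{3/2}$. Thus the condition $\|f'(x)\|\ge\tau d(x,S)$, which [6, Theorem 3.1] requires for order two, fails. Theorem 3.4 of [6] does not apply with $m=2$ either, since $f''(0)$ is negative semidefinite.

(b) Let $f(x_1,x_2)=x_1^6-x_2^4$. If $f(x)>0$, then increasing $|x_2|$ by $f(x)^{1/4}$ leads into $S$. So $f$ has a fourth-order error bound at $0$. However, $\Theta_4(s,0)=O(s^{1/2})$ as $s\to0^+$.

With a set constraint, a first-order condition is exact below order two. Its sufficiency is well known [1, 2], and we include the short proof.

**Theorem 3.2** *Let $\Omega$ be closed and convex, let $\nabla f$ be locally Lipschitz, and let $0<\lambda<2$. Then (1.1) holds if and only if*
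$$\liminf_{x\to\bar x,\ x\in\Omega,\ f(x)>0}f(x)^{\frac1\lambda-1}\,d\big(-\nabla f(x),N(\Omega;x)\big)>0.\tag{3.3}$$

*Proof* Assume (3.3), and choose $c>0$ such that $\lambda c$ is less than the lower limit. For $x\in\Omega$ close to $\bar x$, let $y$ minimize $[f(y)]_+^{1/\lambda}+c\|y-x\|$ over $\Omega$. Then $c\|y-x\|\le[f(x)]_+^{1/\lambda}$, so $y$ is close to $\bar x$. If $f(y)>0$, the optimality condition at $y$ contradicts the choice of $c$. Hence $y\in S$, and (1.1) follows.

Conversely, assume (1.1). Let $x\in\Omega\setminus S$ be close to $\bar x$, and let $y$ be a nearest point of $S$. Then $\rho:=\|x-y\|\le(f(x)/\tau)^{1/\lambda}$. For every $\nu\in N(\Omega;x)$,
$$f(x)\le f(x)-f(y)\le\|\nabla f(x)+\nu\|\rho+C\rho^2.$$
Since $\lambda<2$, the last term is at most $f(x)/2$ near $\bar x$. This gives (3.3). $\square$

We turn to the lower bound. The next lemma replaces (2.1) by an equivalent sentence in which all equations are regular, with regularity in the inner variables for every admissible value of the outer ones. Step 2 adapts the idea that a generic linear tilt leaves finitely many critical points; compare [16].

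**Lemma 3.2** *From an instance of (2.1), one can construct in polynomial time rational quadratic maps $E(\xi)$ and $Q(\xi,\zeta)$ such that the sets*
$$Z=\{\xi\mid E(\xi)=0\},\qquad V=\{(\xi,\zeta)\mid\xi\in Z,\ Q(\xi,\zeta)=0\}$$
*have the following properties.*

(a) *The last components of $E$ and $Q$ are $\|\xi\|^2-R_1$ and $\|\zeta\|^2-R_2$ for some $R_1,R_2>0$.*

(b) *$E'(\xi)$ is surjective on $Z$, and the partial derivative $Q'_\zeta(\xi,\zeta)$ is surjective on $V$.*

(c) *Sentence (2.1) is true if and only if $V$ projects onto $Z$.*

*Proof* We may assume that $p,q\ge1$.

*Step 1: a value function.* For $b=(b',b'')\in\mathbb R^{2q}$, put
$$P(a,b)=P_0(a,b')^2+\sum_{i=1}^q\big((b_i')^2+(b_i'')^2-1\big)^2,\qquad\mu(a)=\min_bP(a,b).$$
The polynomial $P$ is coercive in $b$, uniformly in $a$, so $\mu$ is continuous. Sentence (2.1) says that $\mu=0$ on $[-1,1]^p$.

Using $\mu(a)\le P(a,0)$, compute an integer $R_0$ such that all minimizers satisfy $\|b\|^2\le R_0$ when $a\in[-1,1]^p$.

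*Step 2: a finite set of parameters.* For $t\in\mathbb R^p$, consider the following system in $a$ and $w=(\alpha,\omega,\beta,b^0,\dots,b^p)$, where $0\le i\le p$ and $1\le j\le p$:
$$
\begin{gathered}
a_j^2+\alpha_j^2=1,\qquad\sum_i\omega_i^2=1,\qquad\beta^2+\sum_i\|b^i\|^2=(p+1)R_0,\\
\nabla_bP(a,b^i)=0,\qquad P(a,b^i)=P(a,b^0),\\
\alpha_j\Big(t_j-\sum_i\omega_i^2\,\partial_{a_j}P(a,b^i)\Big)=0.
\end{gathered}\tag{3.4}
$$
Let $A_t\subset[-1,1]^p$ be the set of $a$ for which (3.4) has a solution $w$.

Every maximizer $a^*$ of $\mu(a)-\langle t,a\rangle$ on the cube belongs to $A_t$. To see this, let $J=\{j\mid|a_j^*|<1\}$, and let $B^*$ be the compact set of minimizers of $P(a^*,\cdot)$. By Danskin's formula,
$$\min_{b\in B^*}\langle\nabla_aP(a^*,b)-t,u\rangle\le0\qquad\text{for all }u\text{ supported in }J.$$
By separation, $t_J$ is in the convex hull of the vectors $\nabla_{a_J}P(a^*,b)$, $b\in B^*$. Carathéodory's theorem now supplies a solution of (3.4).

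We claim that $\mathcal T=\{t\mid A_t\text{ is infinite}\}$ has empty interior. Partition the set of all solutions $(t,a,w)$ into finitely many smooth semialgebraic manifolds, on each of which every $\alpha_j$ vanishes identically or nowhere [17].

On one such manifold, let $\chi$ be the common value of the $P(a,b^i)$. For each $i$,
$$d\chi=\sum_j\partial_{a_j}P(a,b^i)\,da_j.$$
Average these identities with the weights $\omega_i^2$. If $\alpha_j=0$, then $da_j=0$; otherwise the last equation of (3.4) applies. Hence
$$d\chi=\sum_jt_j\,da_j,\qquad\text{and so}\qquad\sum_jdt_j\wedge da_j=0.$$
The projection to $(t,a)$ therefore maps each tangent space to an isotropic subspace of $\mathbb R^{2p}$, so its rank is at most $p$. Thus $\{(t,a)\mid a\in A_t\}$ has dimension at most $p$. Its fibers over $\mathcal T$ have dimension at least one, so $\dim\mathcal T<p$. This proves the claim.

The bounded set $A_t$ is infinite exactly when it has an accumulation point. Hence $\mathcal T$ has a definition of polynomial length with three quantifier blocks.

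Let $\mu^*$ be the maximum of $\mu$ on the cube. The interval $(-\infty,\mu^*)$ has a definition with two blocks. By Lemma 2.2, we can compute a polynomially bounded $L_1\ge2$ such that
$$t:=(\gamma_{L_1},\dots,\gamma_{pL_1})\notin\mathcal T,$$
and such that $\mu^*=0$ or $\mu^*>\gamma_{L_1-1}$. In the second case, a maximizer $a^*$ as above satisfies
$$\mu(a^*)\ge\mu^*-2\|t\|_1\ge\mu^*-4\gamma_{L_1}>0.$$
Fix this $t$ and put $A=A_t$. Then $A$ is finite, and (2.1) is true if and only if $\mu=0$ on $A$.

*Step 3: regular levels.* A polynomial has finitely many critical values, so
$$\{P(a,b)\mid a\in A,\ \nabla_bP(a,b)=0\}$$
is finite. It has an existential definition of polynomial length. By Lemma 2.2(ii), it misses $(0,\delta]$ for a computable $\delta=\gamma_{L_2}$ with $L_2$ polynomially bounded. In particular, each $a\in A$ satisfies $\mu(a)=0$ or $\mu(a)>\delta$.

Let $H(a,w)$ be the sum of the squared residuals of (3.4). This polynomial is coercive. The set
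$$\Sigma=\{(a,w)\mid P(a,b)=\delta\text{ and }\nabla_bP(a,b)=0\text{ for some }b\}$$
is closed and contains no zero of $H$. Hence $H$ is bounded away from zero on $\Sigma$.

The union of $H(\Sigma)$ and the critical values of $H$ therefore misses some interval $(0,\eta)$. This union also has an existential definition of polynomial length. By Lemma 2.2(ii), it misses $(0,\varepsilon]$ for a computable $\varepsilon=\gamma_{L_3}$ with $L_3$ polynomially bounded.

The compact set $Y=\{H\le\varepsilon\}$ is disjoint from $\Sigma$, so $\mu(a)\ne\delta$ on $Y$. Thus $\mu-\delta$ has constant sign on each of the finitely many connected components of $Y$.

Each component contains a boundary point of $Y$, where $H=\varepsilon$. Each component also contains a local minimizer of $H$, where $H=0$ by the choice of $\varepsilon$. Consequently, (2.1) is true if and only if $\mu<\delta$ on $\{H=\varepsilon\}$. By coercivity and the intermediate value theorem, this is equivalent to
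$$\forall(a,w)\text{ with }H(a,w)=\varepsilon\quad\exists b:\quad P(a,b)=\delta.\tag{3.5}$$
Moreover, $\nabla H\ne0$ on $\{H=\varepsilon\}$, and $\nabla_bP\ne0$ at every solution of the two equations in (3.5).

*Step 4: quadratic equations.* Let $\xi$ consist of $(a,w)$, variables for $\gamma_0,\dots,\gamma_{\max\{pL_1,L_2,L_3\}}$, a variable for each nonlinear monomial in $(t,a,w)$ up to the degree of $H$, and one slack variable. The degree is bounded, so there are polynomially many variables.

Let $E=0$ comprise the following equations:

- the recursion for the $\gamma_i$;
- the expression of each monomial as a product of two earlier variables;
- the equation $H=\varepsilon$, which is now linear;
- the equation $\|\xi\|^2=R_1$.

The first line of (3.4) gives an explicit bound on $\{H\le1\}$. We can therefore choose $R_1$, of polynomial bit length, so large that every solution of the other equations extends to $Z$ with nonzero slack.

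The first two groups of equations are triangular in the variables that they define. Eliminating these variables leaves the regular equation $H=\varepsilon$, and the slack occurs only in the last equation. Hence $E'$ is surjective on $Z$.

Construct $\zeta$ and $Q$ in the same way from $b$, the monomials in $(a,b)$, and the equation $P=\delta$. Here $a$ and $\delta$ are coordinates of $\xi$. Since $\nabla_bP\ne0$, the derivative $Q'_\zeta$ is surjective on $V$. Finally, (c) is (3.5). $\square$

We now place the two groups of variables at very different scales. Changing $\zeta$ will cost little distance, while changing $\xi$ will cost much more. The chain of squares that separates the scales is classical; compare [5].

**Theorem 3.3** *From an instance of (2.1) and an integer $k\ge1$, one can construct, in time polynomial in $k$ and the size of the instance, a rational quadratic map $F:\mathbb R^{n_0+k}\to\mathbb R^m$ with $F(0)=0$. Here $n_0$ does not depend on $k$, and the following statements hold with positive constants $c$ and $C$.*

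(i) *If (2.1) is true, then $d(z,F^{-1}(0))^2\le C\|F(z)\|$ for all $z$ near $0$.*

(ii) *If (2.1) is false, then there are points $z(s)\to0$, as $s\to0^+$, such that*
$$d\big(z(s),F^{-1}(0)\big)\ge cs,\qquad\|F(z(s))\|\le Cs^{2^{k+1}+2}.$$

*Proof* Take $E$ and $Q$ from Lemma 3.2. For $x=(x_0,\xi)$, define the homogeneous quadratic maps
$$\widehat E(x)=x_0^2E(\xi/x_0),\qquad\widehat Q(x,y)=x_0^2Q(\xi/x_0,y/x_0).$$
By (a), the nonzero points of the cone $\mathcal K=\widehat E^{-1}(0)$ are exactly the points $x_0(1,\xi)$ with $x_0\ne0$ and $\xi\in Z$. Also, $\widehat Q(0,y)=0$ implies $y=0$.

For $z=(x,u,v,y)$, where $u\in\mathbb R^k$ and $v$ has the same dimension as $x$, put
$$F(z)=\big(u_1-x_0^2,\ u_2-u_1^2,\ \dots,\ u_k-u_{k-1}^2,\ v-u_kx,\ \widehat E(x),\ \widehat Q(v,y)\big).$$
The components preceding $\widehat E$ vanish exactly when
$$(u,v)=U(x):=\big(x_0^2,x_0^4,\dots,x_0^{2^k},\,x_0^{2^k}x\big).$$

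(i) By (b), the implicit function theorem and compactness, $d(x,\mathcal K)\le C\|\widehat E(x)\|$ on the unit sphere. Homogeneity gives
$$\|x\|\,d(x,\mathcal K)\le C\|\widehat E(x)\|\qquad\text{for all }x.\tag{3.6}$$

Put $\mathcal Y(v)=\{y\mid\widehat Q(v,y)=0\}$. By (a) and (c), this set is nonempty for each $v\in\mathcal K$, and its points have norm at most $\sqrt{R_2}\|v\|$. We claim that
$$d(y,\mathcal Y(v))^2\le C\|\widehat Q(v,y)\|\qquad\text{for all }v\in\mathcal K\text{ and all }y.\tag{3.7}$$
By homogeneity, it suffices to consider the compact set where $v\in\mathcal K$ and $\|(v,y)\|=1$. The left side is bounded on this set.

At a zero of $\widehat Q$ in this set, we have $v\ne0$, so $\widehat Q'_y$ is surjective by (b). The implicit function theorem gives $d(y,\mathcal Y(v))\le C\|\widehat Q(v,y)\|$ nearby. Outside these neighborhoods, $\|\widehat Q\|$ is bounded away from zero. This proves (3.7).

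Now let $z$ be near $0$ and put $\eta=\|F(z)\|\le1$. Induction along the chain gives $\|(u,v)-U(x)\|\le C\eta$.

Let $\tilde x$ be a nearest point of $\mathcal K$ to $x$. Since $0\in\mathcal K$, (3.6) gives
$$\|x-\tilde x\|^2\le\|x\|\,\|x-\tilde x\|\le C\eta.$$
Since $U'(0)=0$, we also have
$$\|U(x)-U(\tilde x)\|\le C\|x\|\,\|x-\tilde x\|\le C\eta.$$
Thus $(\tilde u,\tilde v)=U(\tilde x)$ is within $C\eta$ of $(u,v)$, and $\|\widehat Q(\tilde v,y)\|\le C\eta$.

The vector $\tilde v$ is a multiple of $\tilde x$, so it lies in $\mathcal K$. By (3.7), there is $\tilde y\in\mathcal Y(\tilde v)$ with $\|y-\tilde y\|^2\le C\eta$. The point $(\tilde x,\tilde u,\tilde v,\tilde y)$ is a zero of $F$ within $C\sqrt\eta$ of $z$.

(ii) The projection $Z'$ of $V$ is compact, and by (c) there is $\bar\xi\in Z\setminus Z'$. The $x$-coordinate of every zero of $F$ lies in the closed cone
$$\mathcal K'=\{0\}\cup\{x_0(1,\xi)\mid x_0\in\mathbb R,\ \xi\in Z'\}.$$
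This cone does not contain $(1,\bar\xi)$.

Put $x(s)=s(1,\bar\xi)$ and $z(s)=(x(s),U(x(s)),0)$. Then
$$d\big(z(s),F^{-1}(0)\big)\ge s\,d\big((1,\bar\xi),\mathcal K'\big).$$
The only nonzero part of $F(z(s))$ is $\widehat Q(v,0)$, where $\|v\|=O(s^{2^k+1})$. This proves (ii). $\square$

We can now state the classification. Fix a rational $\lambda>0$ and an integer $D$.

The input of $\mathrm{EB}(\lambda,D)$ is a rational polynomial $f$ of degree at most $D$, in any number of variables, with $f(0)=0$. The question is whether (1.1) holds at $\bar x=0$ with $\Omega=\mathbb R^n$.

In $\mathrm{CEB}(\lambda,D)$, the input also contains rational convex quadratics $\varphi_i$ with $\varphi_i(0)\le0$, and a rational point at which all $\varphi_i$ are negative. The question is the same, with $\Omega=\{x\mid\varphi_i(x)\le0\text{ for all }i\}$.

**Theorem 3.4** *Let $\lambda>0$ be rational and let $D\ge4$.*

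(i) *$\mathrm{EB}(\lambda,D)$ is $\forall\mathbb R$-complete if $\lambda<4$, and $\forall\exists\mathbb R$-complete if $\lambda\ge4$. Hardness holds for differences of two strongly convex quartics. For every $\lambda$, the problem $\mathrm{EB}(\lambda,3)$ belongs to $\forall\mathbb R$.*

(ii) *$\mathrm{CEB}(\lambda,D)$ is $\forall\mathbb R$-complete if $\lambda<2$, and $\forall\exists\mathbb R$-complete if $\lambda\ge2$. For $\lambda\ge2$, hardness holds already for $f=g-h$ with $g$ linear and $h$ a convex quadratic.*

*Proof* *Upper bounds.* Since $\lambda$ is a fixed rational, powers with exponent $\lambda$ of positive quantities can be expressed by polynomial relations.

Property (1.1) fails exactly when, for all small $\eta>0$, there are $x\in\Omega$ and $\rho>0$ such that
$$\|x\|<\eta,\qquad0<f(x)<\eta\rho^\lambda,\qquad\forall y\in\Omega\ \big(\|y-x\|<\rho\Rightarrow f(y)>0\big).$$
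By Lemma 2.2(ii), we may replace $\eta$ by a suitable $\gamma_L$. Hence both problems belong to $\forall\exists\mathbb R$.

Condition (3.2) gives a pointwise test. Its variables are $x$, $r$, the $e_i$, the $\sigma_i$ and the $m_i$. The formula says that their defining relations, together with $\|x\|<\eta$, imply $\Theta_\lambda(x)\ge\eta$.

Condition (3.3) also gives a pointwise test, because Slater's condition yields
$$N(\Omega;x)=\Big\{\sum_i\nu_i\nabla\varphi_i(x)\ \Big|\ \nu_i\ge0,\ \nu_i\varphi_i(x)=0\Big\}.$$
This proves all the stated memberships in $\forall\mathbb R$.

*Hardness at and above the thresholds.* Take $F$ from Theorem 3.3 with $2^k\ge\lambda$.

If (2.1) is true, then the quartic $f=\|F\|^2$ has a fourth-order error bound at $0$. If (2.1) is false, then $f$ has no error bound of order less than $2^{k+2}+4$. This proves the hardness in (i) for $\lambda\ge4$.

For (ii), we use an exact penalty construction of the kind familiar in DC programming [18]. Choose $M>0$ so that all $\psi_i(z)=F_i(z)+M\|z\|^2$ are convex, and put $\psi_0(z)=M\|z\|^2$. Define
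$$\Omega=\{(z,w)\mid w_i\ge\psi_i(z),\ w_i\ge\psi_0(z),\ 1\le i\le m\},$$
$$f(z,w)=2\sum_{i=1}^mw_i-\sum_{i=1}^m\big(\psi_i(z)+\psi_0(z)\big).$$
The point $z=0$, $w=(1,\dots,1)$ is a Slater point. With $\bar w_i(z)=\max\{\psi_i(z),\psi_0(z)\}$, we have on $\Omega$
$$f(z,w)=\|F(z)\|_1+2\|w-\bar w(z)\|_1.$$
Hence $S=\{(z,\bar w(z))\mid F(z)=0\}$.

Since $\bar w$ is locally Lipschitz, Theorem 3.3(i) gives a second-order error bound when (2.1) is true. When (2.1) is false, the points $(z(s),\bar w(z(s)))$ exclude every order less than $2^{k+1}+2$.

*Hardness below the thresholds.* It suffices to treat $\Omega=\mathbb R^n$ and $\lambda<4$. Take an instance of (2.1) with $p=0$. As in Steps 1 and 4 of Lemma 3.2, convert it into a quadratic system $G(\zeta)=0$ that contains a sphere equation. Then $\min\|G\|^2$ is attained. By Lemma 2.2(ii), it is zero or exceeds $\gamma_L$, for a computable, polynomially bounded $L\ge1$.

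For $u\in\mathbb R^L$ and $w\in\mathbb R$, define $\beta\ge0$ and the quartic $\Psi$ by
$$\beta^2=(u_1-\tfrac14)^2+\sum_{i<L}(u_{i+1}-u_i^2)^2+(\|u\|^2+w^2-1)^2,\qquad\Psi=110\beta^2-u_L^2.$$
At $u_i=\gamma_i$, with a suitable $w$, we have $\Psi=-\gamma_L^2<0$. We check that $\Psi\ge-\gamma_L$ everywhere.

- If $\beta>1/10$, then $u_L^2\le1+\beta\le110\beta^2$, so $\Psi\ge0$.
- If $\beta\le1/10$, then induction gives $|u_i|\le0.35$ and $|u_i-\gamma_i|\le2.5\beta$. Hence $\Psi\ge-2\gamma_L^2\ge-\gamma_L$.

It follows that $\|G\|^2+\Psi$ is nonnegative everywhere exactly when $G$ has no zero. Let $f$ be the negative of its homogenization of degree four.

If $G$ has no zero, then $f\le0$, and (1.1) holds. Otherwise $f(x)>0$ for some $x$. For $s>0$, we then have $f(sx)=s^4f(x)$ and $d(sx,S)=s\,d(x,S)>0$, so (1.1) fails for $\lambda<4$. This proves $\forall\mathbb R$-hardness.

Finally, each quartic $f$ satisfies $\|f''(x)\|\le M(1+\|x\|^2)$ for some $M\ge1$ computable in polynomial time. Then $h=M(\|x\|^2+\|x\|^4)$ and $g=f+h$ are strongly convex, and $f=g-h$. $\square$

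**Corollary 3.1** *Suppose that $\exists\mathbb R\ne\forall\mathbb R$, and let $\lambda>0$ be rational and $D\ge4$. Then $\mathrm{EB}(\lambda,D)$ has a pointwise test if and only if $\lambda<4$, and $\mathrm{CEB}(\lambda,D)$ has one if and only if $\lambda<2$.*

*Proof* The tests were given above. A test at or above the threshold would imply $\exists\mathbb R\subset\forall\exists\mathbb R\subset\forall\mathbb R$. Taking complements would give $\exists\mathbb R=\forall\mathbb R$. $\square$

The construction also shows that the best order is hard to approximate, even at a known global minimizer.

**Corollary 3.2** *Let $f$ be given as a sum of squares of rational quadratics in $n$ variables, with $f(0)=0$, and let $\Omega=\mathbb R^n$. It is $\forall\exists\mathbb R$-hard to distinguish between the following cases:*

(i) *$f$ has a fourth-order local error bound at $0$;*

(ii) *$f$ has no local error bound of order $2^{n/2}$ at $0$.*

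*Proof* Take $k=n_0$ in Theorem 3.3 and put $f=\|F\|^2$. $\square$

## 4 Conclusion

For $C^4$ functions on $\mathbb R^n$, the sufficient conditions of Huang and Xia can be replaced, at every order below four, by an exact condition that does not involve the solution set. For polynomials of fixed degree at least four, the decision problem becomes $\forall\exists\mathbb R$-complete precisely at order four. Convex quadratic constraints with a Slater point lower this threshold to two.

The completeness results are unconditional, while the nonexistence of pointwise tests assumes $\exists\mathbb R\ne\forall\mathbb R$. We have not determined the exact complexity for cubic polynomials, or for polyhedral set constraints when $2\le\lambda<4$.
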